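# On the Identifiability of Decision Hierarchies with Shared Criteria

Claude

*Autonomous unpublished manuscript*

### Abstract

A hierarchical decision model explains its recommendations through intermediate scores. Such an explanation is credible only if the preferences determine these scores. For hierarchies of Choquet integrals, this question has been studied on trees, while unrestricted networks are known not to be identifiable. This paper shows that the restriction to trees is unnecessary. We consider directed acyclic graphs of any depth in which criteria and compound criteria may be shared, provided that the criteria of a node are never all among those of a sibling. Among models with generic parameters, the preference order alone determines the graph, the marginal utilities, every intermediate score, and every parameter that enters the evaluation of some alternative. Any other representation in this class needs strictly more such parameters. We then characterize the graphs on which *all* parameters are identifiable almost everywhere: they are those admitting no balancing, a certain labelling of the nodes by signs. Deciding this property is coNP-complete.

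## 1 Introduction

Multi-criteria decision models help a decision maker (DM) to compare alternatives. Attribute values are first converted into utilities. These are merged into compound criteria, and so on up to an overall score. The DM reads the model through the compound criteria, which are usually required to form a tree. Yet one criterion often bears on several concerns.

**Example 1.** A DM compares laptops on 1. battery life, 2. screen quality and 3. processor speed. The DM has three uses in mind: watching films on a trip (criteria 1, 2), editing photographs (2, 3), and computing in the field (3, 1). Each use receives a score, and these scores are aggregated. More generally, the *ring* of size $n\ge3$ has the groups $\{1,2\},\{2,3\},\dots,\{n,1\}$.

Sharing threatens interpretation. The influence of a shared criterion might be moved from one group to another without changing any preference, and the intermediate scores would then be arbitrary. Bresson et al. (2021) contrast general networks of Choquet integrals, which are not identifiable, with trees. This leaves open how much sharing is compatible with identifiability.

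We answer this question for all graphs without nested siblings.

- **The structure is always generically identifiable.** The preference order determines the graph, the marginal utilities and all intermediate scores (Theorem 1). A generic model is also the most economical representation of its preferences, uniquely so, even against non-generic competitors (Theorem 2).
- **The parameters obey a dichotomy.** Either they are all identifiable outside an algebraic hypersurface, or identifiability fails on an open set. A combinatorial condition decides which case holds (Theorem 3). For rings, the first case holds exactly when $n$ is odd.
- **Deciding between the two cases is coNP-complete**, already with two levels of aggregation (Theorem 4).

Section 3 defines the models. Section 4 treats the graph and the scores, and Section 5 the parameters. Proofs are in Appendix A.

## 2 Related Work

Sugeno, Fujimoto and Murofushi (1995) characterize when a Choquet integral decomposes along a covering of the criteria. Multi-step Choquet integrals are studied by Narukawa and Torra (2004), among others. Their expressive power follows from the max-min representation of Ovchinnikov (2002). For a single integral, Timonin (2016) describes how far preferences determine the capacity and the utilities.

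The closest work is that of Bresson et al. (2021), who start from numerical scores and recover a tree from the frontiers between the pieces of the model. We borrow the idea of studying these frontiers. Their reconstruction uses the fact that the two sides of a frontier equation involve disjoint criteria, which fails under sharing. Their hypotheses are explicit, whereas ours are generic. We do not use their theorems, whose hypotheses H1 and H2, as printed, still allow the identity $\max(\max(x_1,x_2),x_3)=\max(x_1,x_2,x_3)$.

Frontiers are also used to identify ReLU networks (Phuong and Lampert 2020; Rolnick and Kording 2020). For those networks, Grillo and Montúfar (2026) obtain open sets of identifiable and of non-identifiable parameters, and Zhang and Bölcskei (2026) give a complete calculus of equivalences. These results concern other gates and do not give a criterion for Choquet networks.

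With two levels, our balancings reduce to the equal union property of set families, which belongs to the theory of sign-solvability. Its NP-completeness is known (Klee, Ladner and Manber 1984; Jacobs and Jamison 2000). The contribution here is its connection with identifiability, at any depth.

## 3 Formal Background

### 3.1 General Preference Model

Let $N=\{1,\dots,n\}$, $n\ge2$, and let $X=X_1\times\dots\times X_n$ be the set of alternatives. We consider scores
$$F(\xi)=A(U_1(\xi_1),\dots,U_n(\xi_n)).$$
The *marginal utilities* $U_i:X_i\to[0,1]$ are only assumed to be onto. Two models are *equivalent* if their scores induce the same weak order on $X$.

### 3.2 Choquet Integral

Let $K$ be finite and $\nu:2^K\to\mathbb R$, with $\nu(\emptyset)=0$. Given a linear order on $K$, the *weight* of $c$ is $\nu(S\cup\{c\})-\nu(S)$, where $S$ is the set of elements preceding $c$. The Choquet integral $C_\nu(y)$ is the weighted sum of the $y_c$ for an order sorting them decreasingly. Equivalently,
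$$C_\nu(y)=\nu(K)\min_K y+\sum_{\emptyset\ne S\subsetneq K}\nu(S)\Big(\min_S y-\max_{K\setminus S}y\Big)^+.\tag{1}$$
A *capacity* is a monotone $\nu$ with $\nu(K)=1$. A *coalition* is a nonempty proper subset of $K$.

### 3.3 Overlapping Hierarchies

Consider a finite directed acyclic graph with a single root $r$ and leaf set $N$. Each non-leaf node $k$ has a set $\mathrm{Ch}(k)$ of at least two children, and is *binary* if it has exactly two. A node is *below* $k$ if it is reachable from $k$, possibly by an empty path. The *scope* $\mathrm{Lf}(k)$ is the set of leaves below $k$.

A *pair* is a set $e=\{u,v\}$ of two children of a common node. It is *below* $k$ if such a common parent is below $k$. We put $\mathrm{Lf}(e)=\mathrm{Lf}(u)\cup\mathrm{Lf}(v)$.

**Definition 1.** The graph is an *overlapping hierarchy* if, in every pair, neither scope contains the other.

All trees qualify. So does the Hasse diagram of any family of nonempty subsets of $N$ containing $N$ and the singletons. In an overlapping hierarchy, scopes shrink strictly along edges, and no node is below one of its siblings.

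**Definition 2.** A *model* $M$ consists of an overlapping hierarchy, marginal utilities, and a capacity $\mu_k$ on each $\mathrm{Ch}(k)$. Its *scores* are the functions on $\mathbb R^N$ given by
$$A_i(x)=x_i\quad(i\in N),\qquad A_k=C_{\mu_k}\big((A_c)_{c\in\mathrm{Ch}(k)}\big),\qquad A=A_r.$$
Its *parameters* are the values $\mu_k(S)$ on coalitions. It is *strict* if every $\mu_k$ is strictly monotone.

Scores are continuous and piecewise linear, and
$$A_v(\alpha x+\beta\mathbf 1)=\alpha A_v(x)+\beta\qquad(\alpha\ge0).\tag{2}$$
In a strict model, $A_v$ is an increasing bijection of $\mathbb R$ in each coordinate of $\mathrm{Lf}(v)$, and it ignores the other coordinates.

**Definition 3.** A coalition $S$ at $k$, and its parameter, are *active* if for some $x$ every child in $S$ scores strictly more than every other child of $k$. We write $p(M)$ for the number of active parameters.

By (1), inactive parameters can be changed without affecting any score. The next example shows that the condition of Definition 1 cannot simply be dropped.

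**Example 2.** Let the root have a child $u$ aggregating $1,2,3$ and a child $v$ aggregating $1,2$. Then
$$A=A_v+\mu_r(\{u\})(A_u-A_v)^+-(1-\mu_r(\{v\}))(A_v-A_u)^+.$$
Replace $A_u$ by $A_v+t(A_u-A_v)$, and divide both coefficients by $t$. If the capacities are strictly monotone and $t\neq1$ is near $1$, this gives new capacities with the same $A$ and a different $A_u$.

## 4 Identifiability of the Hierarchy and of the Scores

### 4.1 Assumptions

A model is *generic* if its parameters are algebraically independent over $\mathbb Q$. This holds for Lebesgue-almost all parameters, and it implies strictness. It places no condition on the marginal utilities, which can be dealt with at once.

**Lemma 1.** *If $M$ is strict and $M'$ is equivalent to $M$, then $U_i=U_i'$ for all $i$, and $A=A'$ on $\mathbb R^N$.*

In Sections 4.2 and 4.3, $M$ is generic.

### 4.2 Structure of a Generic Model

A *pattern* is a choice of linear order on each $\mathrm{Ch}(k)$. It determines positive weights $\omega_{kc}$ and *gradients*: $P_i$ is the $i$-th unit vector, and $P_k=\sum_c\omega_{kc}P_c$. Thus $P_v$ is a probability vector with support $\mathrm{Lf}(v)$. The *normal* of a pair $e=\{u,v\}$ is $n_e=P_u-P_v$, up to sign. We say that $P_v$ *avoids* $k$ if $k$ is not below $v$, and that $n_e$ avoids $k$ if both its terms do.

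**Lemma 2.** *The following hold for every pattern.*

(a) *If $P_k$ lies in a space $W$ spanned by vectors avoiding $k$, then $k$ is not a leaf, and $P_c\in W$ for all $c\in\mathrm{Ch}(k)$.*

(b) *Distinct nodes have distinct gradients. The support of $n_e$ is $\mathrm{Lf}(e)$. Distinct pairs have non-parallel normals.*

(c) *Let $J\subseteq N$. If the scopes of at most four nodes meet $J$ in nonempty, pairwise incomparable sets, then their gradients restricted to $J$ are linearly independent.*

(d) *If $u,v$ are binary siblings, the gradients of the nodes of $\mathrm{Ch}(u)\cup\mathrm{Ch}(v)$ are linearly independent.*

Fix a finite arrangement of hyperplanes through $0$ that contains $n_e^\perp$ for all pairs and patterns. Its relatively open faces of dimensions $n$ and $n-1$ are *chambers* and *walls*. A continuous function that is linear on chambers has a *kink* on a wall if its gradient jumps there. The jump is then normal to the wall.

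A pair $e=\{u,v\}$ is *tied* on its *frontier* $Z_e=\{A_u=A_v\}$. Solving for a coordinate in $\mathrm{Lf}(v)\setminus\mathrm{Lf}(u)$ shows that $Z_e$ is the graph of a continuous function of the other coordinates. Its two sides are therefore connected.

**Lemma 3.** *On a chamber no pair is tied, and $A_v(x)=P_v\cdot x$ for a fixed pattern. The set of tied pairs is constant on each face. On a wall at most one pair is tied, called the* type *of the wall. Crossing the wall changes the pattern only by swapping that pair. The walls of type $e$ are dense in $Z_e$, and $A$ has a kink exactly on the walls that have a type.*

The next lemma takes over the role that disjoint scopes play in trees.

**Lemma 4.** *No score $A_k$ is a finite sum of continuous functions each of which ignores some criterion in $\mathrm{Lf}(k)$. In particular, scores with pairwise incomparable scopes are linearly independent.*

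### 4.3 Construction of the Top Scores from the Overall Score

Call the nodes of $T=\mathrm{Ch}(r)$, the pairs within $T$, and the walls of these types *top*. Top nodes have no parent other than $r$. A pair is top exactly when its scope lies in the scope of no top node. Put
$$A_T=(A_u)_{u\in T},\qquad I=\bigcap_{u\in T}\mathrm{Lf}(u).$$
The set $I$ is a proper subset of each top scope.

The idea is that changing the root capacity moves no frontier, and that few other changes have this property. To transfer an infinitesimal change from one representation of $A$ to another, we use *derivations*: additive maps $D:\mathbb R\to\mathbb R$ with $D(\alpha\beta)=\alpha D\beta+\beta D\alpha$. We need one standard fact (Lang 2002, Ch. VIII, §5). If finitely many reals are algebraically independent over a subfield $\mathbb F$, then some derivation vanishes on $\mathbb F$ and takes any prescribed values on them.

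For a piecewise linear $f$, define $Df$ almost everywhere by applying $D$ to the coefficients of each piece. This depends only on the function $f$. On each chamber the product rule gives
$$DA=C_{D\mu_r}(A_T)+\sum_{u\in T}\omega_{ru}\,DA_u.\tag{3}$$
Call $D$ *stationary* if $DA$ extends continuously to $\mathbb R^N$. Call two top nodes *linked by $h$* if both are binary and $h$ is a common child.

**Lemma 5.** *Let $D$ be stationary. Then every $DA_v$ extends continuously. For distinct top nodes $u,v$,*
$$DA_u=\chi_{uv}(A_u)+\delta_{uv},\qquad DA_v=\chi_{uv}(A_v)+\delta_{uv},$$
*where $\delta_{uv}$ is continuous and depends only on the criteria in $\mathrm{Lf}(u)\cap\mathrm{Lf}(v)$. If $u,v$ are not linked, $\chi_{uv}(s)=ts$. If they are linked by $h$, $\chi_{uv}(s)=t^\pm(s-A_h)$ according to the sign of $s-A_h$. The constants $t,t^+,t^-$ may depend on the pair.*

These pairwise descriptions fit together.

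**Lemma 6.** *If $D$ is stationary, there are constants $t,\tau$ and a continuous function $\delta$ of $x_I$ such that*
$$DA_u=tA_u+\tau|A_u-A_h|+\delta\qquad\text{for all }u\in T.$$
*The middle term occurs only if all top nodes are binary with a common child $h$.*

**Lemma 7.** (a) *If $C_\nu(A_T)$ depends only on $x_I$, then it is zero, $\nu(T)=0$, and $\nu$ vanishes on the active coalitions at $r$.*

(b) *Let $D$ be stationary and $\alpha\in\mathbb R$. If $\alpha A+DA$ has no kink on top walls, then $\tau=0$ in Lemma 6, and $\alpha A+DA-\delta$ is a linear combination of the top scores.*

Two consequences follow, one global and one infinitesimal.

**Lemma 8.** *If $M,M'$ are generic and $A=A'$, they have the same top scores, and their root capacities agree on active coalitions.*

**Lemma 9.** *Every active parameter of $M$ is algebraic over the field generated by the coefficients of the linear pieces of $A$.*

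### 4.4 Main Result

**Theorem 1.** *Let $M,M'$ be equivalent generic models on any two overlapping hierarchies. Then their marginal utilities are equal, and their graphs are isomorphic by a map fixing the criteria. Under this map, all scores and all active parameters are equal.*

A non-generic competitor may contain superfluous nodes, which its root ignores. The next result shows that every different representation has a cost in size.

**Theorem 2.** *Let $M$ be generic, and let $M'$ be any equivalent model, with arbitrary capacities. Then $p(M')\ge p(M)$. If equality holds, all conclusions of Theorem 1 hold.*

## 5 Full Identifiability

It remains to determine when every parameter is active.

**Example 3.** Take the ring of size 4. Give the singletons capacity below $1/2$ in groups $12$ and $34$, and above $1/2$ in groups $23$ and $41$. Then
$$A_{12}+A_{34}\le\tfrac12(x_1+x_2+x_3+x_4)\le A_{23}+A_{41}.$$
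The coalition $\{12,34\}$ is thus inactive on an open set of parameters. No preference reveals its capacity, although the Shapley importance of every group depends on it.

### 5.1 Balancings

**Definition 4.** A *balancing* at $k$ is a labelling $s$ of the nodes strictly below $k$ by $-1,0,1$. It must vanish on leaves without being identically zero. It must also obey the following rule at each labelled node $v\notin\mathrm{Ch}(k)$:

- if both signs occur among the labelled parents of $v$, then $s(v)$ is free;
- otherwise, $s(v)$ is the sign that occurs among them, or $0$ if none does.

A hierarchy is *unbalanced* if no node has a balancing.

**Lemma 10.** *If there is no balancing at $k$, every coalition at $k$ is active in every strict model. If there is one, some coalition at $k$ is inactive on a nonempty open set of strict parameter vectors.*

### 5.2 Main Result

**Theorem 3.** *An overlapping hierarchy $G$ has identifiable parameters almost everywhere if and only if it is unbalanced. More precisely:*

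(a) *If $G$ is unbalanced, there is a nonzero polynomial $Q$ in its parameters with the following property. Let $M$ be a model on $G$ with $Q\neq0$. Every equivalent model with at most as many parameters, on any overlapping hierarchy, equals $M$ up to renaming the compound criteria.*

(b) *Otherwise, on a nonempty open set of parameter vectors, one parameter can vary over an interval without changing any score.*

Suppose that the root aggregates groups of leaves. A balancing then amounts to two disjoint nonempty families of groups with the same union. In a ring the signs must alternate, so exactly the odd rings are unbalanced. This includes Example 1.

At any depth, a hierarchy is unbalanced if each child of each node has a criterion belonging to no other child of that node. Indeed, a nonzero label would propagate down to that criterion. This includes all trees.

**Theorem 4.** *Deciding whether an overlapping hierarchy has identifiable parameters almost everywhere is coNP-complete, even with two levels of aggregation.*

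## 6 Conclusion and Perspectives

As long as siblings are not nested, sharing criteria does not make the structure or the intermediate scores of a generic Choquet model ambiguous. The only remaining ambiguity lies in the capacities of coalitions that never come first. Balancings describe exactly when such coalitions can exist.

Three questions are not settled here. The first is the treatment of special parameter families, such as 2-additive capacities, for which Lemma 4 can fail. The second is the classification of graphs with nested siblings. The third is the number of comparisons needed to learn an overlapping hierarchy.

## A Proofs

### A.1 Marginal Utilities and Generic Structure

**Proof of Lemma 1.** Both overall scores map onto $[0,1]$. Hence $F'=\psi\circ F$ for an increasing bijection $\psi$ of $[0,1]$.

If $U_i'(\xi_i)\ge U_i'(\zeta_i)$, then monotonicity of $A'$ and strict monotonicity of $A$ give $U_i(\xi_i)\ge U_i(\zeta_i)$. So $U_i=g_i\circ U_i'$, where $g_i$ is nondecreasing and onto, hence continuous. With $g=(g_i)_i$, we have $A'=\psi\circ A\circ g$ on $[0,1]^N$.

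If $g_i$ were constant on an open interval $L$, then $A'$ would ignore $x_i$ on $L^N$, hence everywhere by (2). But $\psi\circ A\circ g$ depends on $x_i$. Thus each $g_i$ is a homeomorphism.

Fix $i$ and $t\in(0,1)$. Both $A$ and $A'$ are locally linear outside finitely many hyperplanes through $0$. These meet the slices $x_i=t$ and $x_i=g_i(t)$ in nowhere dense sets. So there is $x\in(0,1)^N$ with $x_i=t$ such that $A'$ is linear near $x$ and $A$ is linear near $g(x)$. For $y$ near $x$,
$$\sum_j\alpha_jg_j(y_j)=\psi^{-1}\Big(\sum_j\beta_jy_j\Big),$$
with all $\alpha_j>0$, and hence all $\beta_j>0$. For $j\ne i$, $s$ near $t$ and small $\eta$, this gives
$$\alpha_i[g_i(s+\eta/\beta_i)-g_i(s)]=\alpha_j[g_j(x_j+\eta/\beta_j)-g_j(x_j)].$$
The right side does not depend on $s$, so the continuous function $g_i$ is affine near $t$. As $t$ was arbitrary, $g_i$ is the identity. On the diagonal we then find that $\psi$ is the identity, and (2) extends $A=A'$ to $\mathbb R^N$. ∎

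**Proof of Lemma 2.** (a) If $k$ is a leaf, all vectors avoiding $k$ vanish at coordinate $k$, so $P_k\notin W$. Otherwise, let $\mathbb F_k$ be generated by the parameters of the other nodes. The weights $(\omega_{kc})_c$ are linearly independent over $\mathbb F_k$, and the $P_c$ have entries in $\mathbb F_k$. The space $W$ is cut out by linear forms $\ell$ over $\mathbb F_k$. For each of them, $\sum_c\omega_{kc}\ell(P_c)=0$ forces every $\ell(P_c)=0$.

(b) If $P_k=P_l$ with $k\neq l$, the scopes are equal, so $P_l$ avoids $k$. By (a), a child of $k$ has gradient proportional to $P_k$. This is impossible, since its scope is smaller.

Suppose $P_u[i]=P_v[i]>0$ for a pair $e=\{u,v\}$, chosen with $|\mathrm{Lf}(e)|$ minimal. Then $u$ is not a leaf, and $\sum_c\omega_{uc}(P_c[i]-P_v[i])=0$. Independence over $\mathbb F_u$ gives $P_c[i]=P_v[i]$ for all children $c$ of $u$. Two of them contradict minimality.

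Suppose $n_e$ and $n_{e'}$ are parallel, with $e\ne e'$. Choose a node $u$ of largest scope in their symmetric difference, say with $e=\{u,v\}$. Then $P_v$ and $n_{e'}$ avoid $u$, and they span the same space as $P_u,P_v$. By (a), this space contains $P_c$ for a child $c$ of $u$. A coordinate in $\mathrm{Lf}(v)\setminus\mathrm{Lf}(u)$ shows that $P_c$ is proportional to $P_u$, again a contradiction.

For (c) and (d) we use the classical link between generic rank and disjoint paths (Lindström 1973). Suppose that $|K|$ vertex-disjoint paths join a node set $K$ to $J$. Giving weight 1 to their edges makes a maximal minor of $(P_v|_J)_{v\in K}$ equal to $\pm1$. That minor is therefore nonzero for generic weights.

Hence, if these vectors are dependent, Menger's theorem gives a set $H$ of fewer than $|K|$ nodes meeting every path from $K$ to $J$. Let $H(v)$ consist of the nodes of $H$ below $v$. For $v\in K$,
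$$\mathrm{Lf}(v)\cap J=\bigcup_{q\in H(v)}\mathrm{Lf}(q)\cap J.$$

(c) Under dependence, the sets $H(v)$ are nonempty and pairwise incomparable. A set of size $m\le3$ has at most $m$ such subsets, contradicting $|H|<|K|$.

(d) Assume dependence, with $J=N$ and $K=\mathrm{Ch}(u)\cup\mathrm{Ch}(v)$. The two sets $H(c)$, $c\in\mathrm{Ch}(u)$, are incomparable, so their union has at least two elements. The same holds for $v$, and the two unions are incomparable. As $|H|\le3$, both unions have two elements, and every $H(c)$ is a singleton $\{q\}$. Then $\mathrm{Lf}(c)=\mathrm{Lf}(q)$ forces $c=q$. Thus $K\subseteq H$, which is absurd. ∎

**Proof of Lemma 3.** Proceed upwards on a chamber. Once the orders strictly below $k$ are constant, the differences between its children are forms $n_e\cdot x$, which have constant nonzero sign. So the order at $k$ is constant too. The resulting formulas hold on the closed chamber, so ties are constant on faces.

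A pair tied on a wall has its normal orthogonal to the wall. By Lemma 2(b), there is at most one such pair $e=\{u,v\}$. All other pairs keep their order across the wall. Hence $P_u,P_v$ do not change, and $u,v$ are swapped. Faces of dimension at most $n-2$ are nowhere dense in the graph $Z_e$, which gives density.

Expanding the gradient recursion, the jump of $P_r$ is $\pm\gamma n_e$, where
$$\gamma=\sum_{k:\,e\subseteq\mathrm{Ch}(k)}\pi_k\big[\mu_k(S_k\cup e)-\mu_k(S_k\cup\{u\})-\mu_k(S_k\cup\{v\})+\mu_k(S_k)\big].$$
Here $S_k$ is the set of children preceding $u$ and $v$, and $\pi_k$ is the sum over paths from $r$ to $k$ of the products of weights, on one side of the wall. For this fixed pattern, $\gamma$ is a rational polynomial in the parameters. It is positive at $\mu_k(S)=(|S|/|\mathrm{Ch}(k)|)^2$, hence nonzero at generic parameters. ∎

**Proof of Lemma 4.** The claim is clear for leaves. Restricting to the nodes below $k$, we may assume $k=r$. It suffices to show that $\partial_1\cdots\partial_nA\ne0$ as a distribution.

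Choose a minimal $K\subseteq T$ whose scopes cover $N$. Then $|K|\ge2$, and each $p\in K$ has a criterion $i_p$ in no other scope of $K$. The set where all scores of $K$ are equal is parametrized by their common value and the coordinates other than the $i_p$. It therefore contains a face of dimension $n-|K|+1$. Take a point $x^0$ in this face, and the pattern of an adjacent chamber. The $P_p$, $p\in K$, are independent, so the face spans the orthogonal complement of their differences.

We claim that every pair $e$ tied at $x^0$ lies in $K$. It is tied on the face, so $n_e=\sum_{p\in K}\lambda_pP_p$ with $\sum\lambda_p=0$. Suppose $\lambda_p\ne0$ and $p\notin e$. Then $n_e$ and the $P_q$, $q\in K\setminus\{p\}$, avoid $p$. By Lemma 2(a), a child $c$ of $p$ has $P_c\in\operatorname{span}(P_q)_{q\in K}$. The coordinates $i_q$ force $P_c$ to be proportional to $P_p$, which is impossible. So $\lambda$ is supported in $e$. It has at least two nonzero entries, which proves the claim.

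Near $x^0$, the top scores are thus linear. Put $y_p=P_p\cdot x$, and let $S_0$ be the set of top nodes scoring above those of $K$. The Möbius expansion of the Choquet integral gives, locally,
$$A=\text{linear function}+\sum_{\emptyset\ne S\subseteq K}m(S)\min_{p\in S}y_p,$$
where $m(K)=\sum_{S\subseteq K}(-1)^{|K\setminus S|}\mu_r(S_0\cup S)\ne0$ by genericity.

The operator $\prod_{p\in K}\partial_{i_p}$ kills every term except that of $K$. It turns $\min_Ky$ into a nonzero multiple of Lebesgue measure on the diagonal of $\mathbb R^K$. This follows from $\min_K y=\int(\prod_p\mathbf 1_{y_p>t}-\mathbf 1_{t<0})\,dt$.

Each remaining $\partial_i$ differentiates in the direction $(P_p[i])_{p\in K}$, which is not parallel to the diagonal by Lemma 2(b). The result is a nonzero polynomial in transverse derivatives applied to that measure, so its support is the whole diagonal. Since $x\mapsto y$ is onto, $\partial_1\cdots\partial_nA\neq0$ near $x^0$. ∎

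### A.2 Identifiability of the Hierarchy

**Proof of Lemma 5.** Across a wall of type $e$, the gradient of $A$ jumps by $\gamma n_e$ with $\gamma\ne0$. That of $DA$ jumps by $(D\gamma)n_e+\gamma Dn_e$. Continuity forces $Dn_e\in\mathbb Rn_e$. The jump of any $P_v$ is a multiple of $n_e$, hence so is that of $DP_v$. Thus $DA_v$ is continuous across every wall. It is then continuous everywhere, since the chambers around any point are connected through walls around that point.

For $e=\{u,v\}$, we also have $DA_u-DA_v=Dn_e\cdot x=0$ on walls of type $e$, hence on $Z_e$.

Now let $u,v$ be top nodes and $L=\mathrm{Lf}(u)\cap\mathrm{Lf}(v)$. With $x_L$ fixed, $A_u$ and $A_v$ depend on disjoint variables, and each takes every real value. Since $DA_u=DA_v$ whenever $A_u=A_v$, there is a function $\psi$ with
$$DA_u=\psi(A_u,x_L),\qquad DA_v=\psi(A_v,x_L).$$
Solving $A_u=s$ for a coordinate $i\in\mathrm{Lf}(u)\setminus L$ shows that $\psi(s,z)$ is continuous, piecewise linear and positively homogeneous.

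Suppose that $\partial_s\psi$ jumps across a facet between two pieces of $\psi$. By continuity of $\psi$, the facet is not parallel to the $s$-axis. So it lies in a hyperplane $s=\lambda\cdot z$, where we view $\lambda$ as a vector of $\mathbb R^N$ supported in $L$. In its projection to $\mathbb R^L$, take any open ball $\Omega$ on which the orders at the nodes below both $u$ and $v$ are strict and constant.

Consider the hypersurface $\{x:x_L\in\Omega,\ A_u(x)=\lambda\cdot x\}$. At each of its points, some pair below $u$ is tied. Otherwise $A_u$ and $DA_u$ would both be locally linear, although $\partial_iDA_u/\partial_iA_u=\partial_s\psi$ jumps. The hypersurface therefore contains an open piece of a wall whose type $e'$ is below $u$. Arguing likewise for $v$, we get
$$P_u-\lambda=\alpha n_{e'},\qquad P_v-\lambda=\beta n_{e''},$$
with $e''$ below $v$. Coordinates outside $L$ show that $\alpha,\beta\ne0$. The two patterns involved agree on the shared nodes, by the choice of $\Omega$, so we may merge them into one.

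The vectors $P_v,n_{e'},n_{e''}$ avoid $u$, and they span the same space as $P_u,P_v,n_{e'}$. By Lemma 2(a), this space contains $P_c$ for each child $c$ of $u$. A coordinate in $\mathrm{Lf}(v)\setminus L$, and then the sum of coordinates, give $P_c\in P_u+\mathbb Rn_{e'}$. By Lemma 2(b), $\mathrm{Ch}(u)=e'$. Symmetrically, $\mathrm{Ch}(v)=e''$.

So $\lambda$ is an affine combination of the gradients of $\mathrm{Ch}(u)$, and also of those of $\mathrm{Ch}(v)$. By Lemma 2(d), $u,v$ are linked by a node $h$, necessarily unique, and $\lambda=P_h$. The balls $\Omega$ cover a dense part of the projection, so the facet lies in $\{s=A_h(z)\}$.

Hence $\partial_s\psi$ is constant if $u,v$ are not linked, and is constant on each side of $\{s=A_h\}$ if they are. Integrating in $s$ gives the result. ∎

**Proof of Lemma 6.** Suppose first that $t^+=t^-$ for all linked pairs. Absorbing multiples of $A_h$ into $\delta_{uv}$, we have $DA_u=t_{uv}A_u+\delta_{uv}$ for all top pairs. Then $(t_{uv}-t_{uw})A_u=\delta_{uw}-\delta_{uv}$, and both sides vanish by Lemma 4. So all top pairs have the same $t$ and $\delta$, and $\delta$ depends only on $x_I$.

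Now suppose that $\mathrm{Ch}(u)=\{a,h\}$, $\mathrm{Ch}(v)=\{c,h\}$, and $\chi_{uv}$ has $t^+\ne t^-$. For any third top node $w$, put
$$R_u=\chi_{uv}(A_u)-\chi_{wu}(A_u)=\delta_{wu}-\delta_{uv},$$
and define $R_v,R_w$ cyclically. Then
$$R_u+R_v+R_w=0.\tag{4}$$

If $w$ is linked to neither $u$ nor $v$, then $R_w$ is a multiple of $A_w$, and it is zero by Lemma 4. For a binary node $k\in\{u,v,w\}$, $R_k$ is a signed Choquet integral of the scores of its two children. Such integrals form a three-dimensional space, spanned by these two scores and $A_k$, since $\mu_k$ is not additive. Lemma 4 excludes $A_k$. Thus *$R_k$ is a linear combination of the scores of the children of $k$.* There are three cases.

*Case 1: $\mathrm{Ch}(w)=\{b,h\}$.* The function $R_u$ vanishes where $A_a=A_h$, so it is a multiple of $A_a-A_h$. Likewise $R_v,R_w$ are multiples of $A_c-A_h$ and $A_b-A_h$. The scopes of $a,b,c,h$ are pairwise incomparable, so (4) and Lemma 4 give $R_u=0$. Hence $\delta_{wu}=\delta_{uv}$. As $A_u-A_h$ takes both signs, also $\chi_{wu}=\chi_{uv}$.

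*Case 2: $\mathrm{Ch}(w)=\{a,c\}$.* For $q\in\{a,h,c\}$, let $\chi_q$ be the function of the pair linked by $q$, with slopes $t_q^\pm$. As above, $R_u,R_v,R_w$ are multiples of $A_a-A_h$, $A_h-A_c$, $A_c-A_a$. By (4) and Lemma 4, the three multipliers have one value $\alpha$. So whenever $k\in\{u,v,w\}$ has children $p,q$,
$$\chi_q(A_k)-\chi_p(A_k)=\alpha(A_p-A_q).$$
Evaluating where $A_p>A_q$ gives six equations,
$$t_q^+-\alpha=-\rho_{pq}(t_p^--\alpha),\qquad\rho_{pq}=\frac{1-\mu_k(\{p\})}{\mu_k(\{p\})}.$$
They connect the six slopes in a single cycle. By genericity, $\rho_{ah}\rho_{hc}\rho_{ca}\ne\rho_{ha}\rho_{ch}\rho_{ac}$, so all slopes equal $\alpha$. This contradicts $t_h^+\ne t_h^-$.

*Case 3: all other $w$.* Then $w$ is linked to at most one of $u,v$. By symmetry, assume that it is not linked to $v$. Varying a criterion in $\mathrm{Lf}(c)\setminus\mathrm{Lf}(h)$ fixes $A_h$ and moves $A_v$ over $\mathbb R$. Since $\chi_{vw}$ is linear and $\chi_{uv}$ has two different slopes, $R_v$ is not constant along this move. So $A_c$ has a nonzero coefficient in $R_v$.

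If $w$ is not linked to $u$, then $R_w=0$, and (4) contradicts Lemma 2(d) for $u,v$. Otherwise $\mathrm{Ch}(w)=\{a,b\}$ with $b\notin\{c,h\}$, and (4) contradicts Lemma 2(d) for $v,w$.

Every other top node is therefore in Case 1. All $DA_w$ are given by the same $\chi_{uv}$ and $\delta_{uv}$, and $\delta_{uv}$ depends only on $x_I$. Since $\mathrm{Lf}(h)\subseteq I$, this is the stated form. ∎

**Proof of Lemma 7.** A continuous function of $x_I$ that is linear on chambers has no kink on a top wall, since the normal of that wall is not supported in $I$. Write $\nu_u$ for the weight of $u$ under $\nu$ on a chamber.

(a) These weights change only across top walls. Across a wall of type $\{u,v\}$, only $\nu_u,\nu_v$ change, by opposite amounts, and the gradient jumps by that amount times $P_u-P_v$. As there is no kink, the weights are the same on all chambers. So $C_\nu(A_T)=\sum_u\nu_uA_u$, and Lemma 4 gives $\nu_u=0$ for all $u$. Finally, $\nu(S)=\sum_{u\in S}\nu_u$ whenever $S$ comes first on some chamber. This covers $T$ and all active coalitions.

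(b) Put $\nu=(\alpha+t)\mu_r+D\mu_r$. By (3) and Lemma 6,
$$\alpha A+DA-\delta=C_\nu(A_T)+\tau\sum_u\omega_{ru}|A_u-A_h|.\tag{5}$$
If $\tau=0$, the argument of (a) shows that the weights $\nu_u$ are constant, as required.

Suppose $\tau\neq0$. Let $\varepsilon_u$ be the sign of $A_u-A_h$, and put $\kappa_u=\nu_u+\tau\varepsilon_u\omega_{ru}$. The right side of (5) equals
$$\sum_u\kappa_uA_u+\Big(\nu(T)-\sum_u\kappa_u\Big)A_h.$$
On a top wall of type $\{u,v\}$ we have $\varepsilon_u=\varepsilon_v$. So only $\kappa_u,\kappa_v$ can change, by opposite amounts, and the absence of a kink means that they do not.

Thus $\kappa_u$ changes only across walls of type $e=\mathrm{Ch}(u)$, where it jumps by $2\tau\omega_{ru}$. It is constant on each side of $Z_e$, so $\omega_{ru}$ takes one value on all these walls.

Let $v$ be another top node. Moving a criterion in $\mathrm{Lf}(v)\setminus\mathrm{Lf}(u)$ preserves $Z_e$. Hence some walls of type $e$ have $A_v>A_u$ and others have $A_v<A_u$. So $\mu_r(S\cup\{u\})-\mu_r(S)$ takes the same value for two different sets $S\subseteq T\setminus\{u\}$, contradicting genericity. ∎

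**Proof of Lemma 8.** Use one arrangement for both models.

*Step 1: the top scopes agree.* Let $u'$ be a top node of $M'$. Choose a derivation with
$$D\mu'_{r'}(S)=\mathbf 1_{u'\in S}-\mu'_{r'}(S)$$
that vanishes on the other parameters of $M'$. By (3) for $M'$, we have $A+DA=A'_{u'}$. So $D$ is stationary, and we may analyse it in $M$.

If $A'_{u'}$ has a kink on a top wall of $M$, of type $e$, then $\mathrm{Lf}(u')\supseteq\mathrm{Lf}(e)$. Otherwise, Lemma 7(b) gives
$$A'_{u'}=\sum_{u\in T}\alpha_uA_u+\delta(x_I).$$
By Lemma 4, $\alpha_u\ne0$ implies $\mathrm{Lf}(u)\subseteq\mathrm{Lf}(u')$. In all cases, $\mathrm{Lf}(u')$ contains a top scope of $M$ or is contained in $I$.

The top scopes of $M'$ cover $N$, so one of them is not contained in $I$. That one contains a top scope of $M$, hence strictly contains $I$. By incomparability, none is contained in $I$.

So every top scope of $M'$ contains one of $M$, and conversely by symmetry. Both families are antichains, so they coincide. Identify top nodes having the same scope. The alternative with a kink is now impossible, and we obtain
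$$A'_u=\alpha_uA_u+\delta_u(x_I),\qquad\alpha_u>0.$$
Positivity follows by varying a criterion in $\mathrm{Lf}(u)\setminus I$.

*Step 2: the scores agree.* Take a wall of top type $\{u,v\}$ in $M'$. By Lemma 3, it has a type $\{p,q\}$ in $M$. The normals are parallel, so the two pairs have the same scope, and $\{p,q\}$ is top. On the coordinates $N\setminus I$,
$$\alpha_uP_u-\alpha_vP_v=\lambda(P_p-P_q)$$
for some $\lambda$. Lemma 2(c) gives $\{p,q\}=\{u,v\}$ and $\alpha_u=\alpha_v$. Hence $\delta_u=\delta_v$ on this wall, and by density on $\{A'_u=A'_v\}$. This frontier projects onto $\mathbb R^I$, so $\delta_u=\delta_v$ everywhere.

Thus $A'_u=\alpha A_u+\delta$ with $\alpha,\delta$ independent of $u$. The equality $A=A'$ becomes $C_{\mu_r-\alpha\mu'_{r'}}(A_T)=\delta$. Lemma 7(a) gives $\delta=0$, $\alpha=1$, and equality on active coalitions. ∎

**Proof of Lemma 9.** Let $\mathbb F$ be the field in the statement, and let $D$ vanish on $\mathbb F$. Then $DA=0$. Lemma 7(b) gives $\tau=0$, and (5) reads $C_{t\mu_r+D\mu_r}(A_T)=-\delta$. By Lemma 7(a), $\delta=0$, $t=0$, and $D$ kills the active parameters at $r$.

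Hence $DA_u=0$ for every top node $u$, and the argument repeats on the hierarchy below $u$. So every derivation vanishing on $\mathbb F$ kills all active parameters. None of them can then be transcendental over $\mathbb F$. ∎

**Proof of Theorem 1.** Lemma 1 gives equal utilities and $A=A'$. If $A_k=A'_{k'}$, then $k,k'$ have the same scope. Either they are the same leaf, or Lemma 8 applies to the hierarchies below them. In that case it matches the scores of their children and their active parameters.

Descending from the roots, every node of either model has a counterpart with the same score. By Lemma 2(b), distinct nodes of one model have distinct scores. The correspondence is therefore a bijection, and it preserves children. ∎

**Proof of Theorem 2.** Lemma 1 gives $A=A'$. Let $\mathbb F'$ be generated by the active parameters of $M'$. By (1), it contains the coefficients of $A$. By Lemma 9, the $p(M)$ algebraically independent active parameters of $M$ are algebraic over $\mathbb F'$. Therefore
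$$p(M)\le\operatorname{trdeg}_{\mathbb Q}\mathbb F'\le p(M').$$

If $p(M')=p(M)$, the active parameters of $M'$ are algebraically independent. At a node $k$ of $M'$, let $\mathcal S$ consist of $\emptyset$, $\mathrm{Ch}(k)$ and the active coalitions. The values of $\mu_k'$ on $\mathcal S$ are distinct. For small $\eta>0$, they therefore have the strictly monotone extension
$$S\mapsto\eta|S|+\max_{B\in\mathcal S,\ B\subseteq S}\big(\mu'_k(B)-\eta|B|\big).$$
So the inactive parameters can range over a nonempty open set, and we can choose them to make $M'$ generic. This changes no score, and Theorem 1 applies. ∎

### A.3 Identifiability of All Parameters

**Proof of Lemma 10.** Below, $p$ ranges over the non-leaf nodes strictly below $k$. No child of $k$ has such a parent.

*Suppose that there is no balancing.* Give each $p$ an arbitrary positive probability vector $\omega_p$ on its children, and define gradients by the usual recursion. Suppose $\sum_{u\in\mathrm{Ch}(k)}\lambda_uP_u=0$. Extend $\lambda$ downwards by $\lambda_v=\sum_p\lambda_p\omega_{pv}$, summing over parents. Then $\lambda_i=\sum_u\lambda_uP_u[i]=0$ at each leaf. Unless $\lambda=0$, its signs form a balancing. So the gradients of the children of $k$ are independent for *all* positive weights.

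Take a strict model. Convolve each $C_{\mu_p}$ with a smooth probability density supported within sup-distance $\varepsilon$ of $0$. The scores of the children of $k$ become a smooth map $\Phi:\mathbb R^N\to\mathbb R^{\mathrm{Ch}(k)}$. Each coordinate is within $n\varepsilon$ of the original score, since the integrals are 1-Lipschitz for the sup norm and the depth is less than $n$.

The gradient of each smoothed integral lies in the convex hull of its finitely many weight vectors. This is a compact set of positive probability vectors. Hence there is $\eta>0$ with $\|\Phi'(x)^{\mathsf T}y\|\ge\eta\|y\|$ for all $x,y$, in Euclidean norm.

Let $S$ be a coalition. The function $\|\Phi(x)-\mathbf 1_S\|+\frac\eta2\|x\|$ attains its minimum. At a minimizer $\Phi(x)=\mathbf 1_S$, since otherwise the first term has a gradient of norm at least $\eta$, while the second is $\eta/2$-Lipschitz. Taking $n\varepsilon<1/2$ shows that $S$ is active.

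*Suppose that $s$ is a balancing.* Definition 4 allows us to choose positive numbers $\beta_{pv}$ on the edges with $s(v)=\sum_p\beta_{pv}s(p)$ at each labelled $v\notin\mathrm{Ch}(k)$. Define
$$m_i=1\ \text{ at leaves},\qquad m_p=\sum_v\beta_{pv}m_v,\qquad\omega_{pv}=\frac{\beta_{pv}m_v}{m_p},\qquad\lambda_v=s(v)m_v.$$
Each $\omega_p$ is a positive probability vector, and $\lambda$ vanishes on leaves. Also $\lambda_v=\sum_p\lambda_p\omega_{pv}$ for labelled $v\notin\mathrm{Ch}(k)$. Therefore, in every model,
$$\sum_{u\in\mathrm{Ch}(k)}\lambda_uA_u=\sum_p\lambda_p\Big(A_p-\sum_v\omega_{pv}A_v\Big).\tag{6}$$

Write $\omega_p(B)=\sum_{v\in B}\omega_{pv}$. On all coalitions $B$, require $\mu_p(B)<\omega_p(B)$ if $s(p)=1$, and $\mu_p(B)>\omega_p(B)$ if $s(p)=-1$. These open conditions are met by the strictly monotone capacities $\omega_p(B)^2$ and $\sqrt{\omega_p(B)}$, respectively. By (1), they make (6) nonpositive everywhere.

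The labels of the children of $k$ are not all zero, since otherwise all labels would vanish. Evaluating (6) at $\mathbf 1$ gives $\sum_u\lambda_u=0$. So $S=\{u\in\mathrm{Ch}(k):\lambda_u>0\}$ is a coalition. If it were active, the left side of (6) would be positive at some point. Hence $S$ is inactive. ∎

**Proof of Theorem 3.** Part (b) follows from Lemma 10 and (1).

For (a), only finitely many hierarchies have at most as many parameters as $G$. Let $\mathcal B$ be the set of parameter vectors on $G$ whose function $A$ has a different representation, up to renaming, on one of them. By Lemma 10, a generic model on $G$ has all its parameters active. So Theorem 2 shows that $\mathcal B$ contains no generic point.

By the Tarski–Seidenberg theorem, $\mathcal B$ is a finite union of sets defined by polynomial equations and strict inequalities over $\mathbb Q$. Generic points are dense, so each nonempty one of these sets satisfies a nontrivial equation. Let $Q$ be the product of these polynomials and of all differences $\mu_k(S')-\mu_k(S)$ with $S\subsetneq S'$. If $Q\ne0$, the model is strict and its parameters lie outside $\mathcal B$. Lemma 1 concludes the proof. ∎

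**Proof of Theorem 4.** A balancing can be checked in polynomial time, so the problem is in coNP by Theorem 3.

For hardness we use Set Splitting, which is NP-complete (Garey and Johnson 1979). Given nonempty subsets of $\mathbb Z_m$, $m\ge2$, it asks for signs $s_i=\pm1$ such that each subset contains both signs. Let the root have children $g_{i,j}$, for $i\in\mathbb Z_m$ and $j\in\mathbb Z_4$. Create the following leaves:

1. for each $i,j$, a leaf with parents $g_{i,j}$ and $g_{i,j+1}$;
2. for each $i$, a leaf with parents $g_{i,0}$, $g_{i+1,0}$ and $g_{i+1,1}$;
3. for each given subset $E$, a leaf with parents $g_{i,0}$, $i\in E$.

Each group has two leaves of the first kind, and no other group contains both. So this is an overlapping hierarchy.

A balancing can only occur at the root. It is a nonzero labelling of the groups in which the parents of each leaf carry both signs or only zeros. The first kind of leaf imposes $s(g_{i,j})=(-1)^js_i$. The second imposes exactly that $s_{i+1}=0$ implies $s_i=0$, so all $s_i$ are nonzero. The third then says that every $E$ is split. A balancing thus exists if and only if a splitting does. ∎
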